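\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Price of Isolated Estimation in Two-Layer Hierarchies:\\
An Exact Constant and the Role of the Covariance Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-layer hierarchy makes two blocks of variables independent given one of $K$ latent classes. Its isolated estimator clusters the first block and then fits the second with frozen posterior weights. We ask how much log-likelihood this can cost. If the second-block laws are fitted over a convex family, then on every sample no other choice from that family gains more than $\log\{(1+\sqrt K)/2\}$ nats per observation, and this constant is attained. For square $K$ it is also attained in the population under a correctly specified model, in which no other nonnegative weights do better. We then study the population loss of correctly specified Gaussian/von Mises--Fisher hierarchies whose fitted local mixtures are large enough to hold all the leaves. In fixed dimension, the worst case is bounded in $K$ if the first-layer classes are von Mises--Fisher, or Gaussian with proportional covariances. It is $(d-1)\log\log K+O(1)$ for diagonal covariances on $\R^d$, and $\frac12\log K-O(1)$ for unrestricted covariances when $d\ge3$. For unrestricted covariances with $d=2$ it is within $\frac12\log\log K+O(1)$ of $\frac12\log K$. If local von Mises--Fisher mixtures are instead fitted at their true size, the loss is unbounded for every $K\ge2$.
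\end{abstract}

\section{Introduction}\label{sec:intro}

Data with two blocks are often clustered on one block first. For example, soccer actions are grouped by location before their directions are modelled~\cite{soccermix}, and survey respondents are grouped by their answers before an external outcome is studied~\cite{bch,stepmix}. The model behind this practice is the \emph{two-layer hierarchy}
\begin{equation}\label{eq:hier}
p_h(x_1,x_2)=\sum_{j=1}^K\pi_j\,f_j(x_1)\,h_j(x_2).
\end{equation}
For cylindrical data, Aboussalah~\cite[Section~6]{source} takes each $f_j$ Gaussian on $\R^d$ and each \emph{local law} $h_j$ a mixture of von Mises--Fisher laws on $\sphere^{m-1}$. This is the Euclidean-first ordering; the directional-first ordering exchanges the two families. The components of the local mixtures are the \emph{leaves}. The \emph{isolated estimator}~\cite{source,thesis} fits $(\pi_j,f_j)$ to $x_1$ alone. It then fits each $h_j$ by maximum likelihood, weighting observations by the posterior probability of class $j$ given $x_1$.

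Proposition~19 of~\cite{source} identifies the isolated criterion with a Neal--Hinton bound~\cite{nealhinton}. An example with two observations shows there that the second stage can lower the joint likelihood, and simulations with $K=3$ give losses of $0.007$ to $0.090$ nats against joint estimation. No bound on the loss is given. We determine how large it can be, whether other weights can reduce it, and how it depends on the first layer. One consequence is that the two orderings behave differently. In fixed dimensions $d,m\ge2$, with enough local components, the worst population loss grows like $\frac12\log K$ in the Euclidean-first ordering and stays bounded in the directional-first ordering.

\subsection{Related work}\label{subsec:related}

In latent class analysis the isolated estimator is the naive three-step method with proportional assignment. Bolck, Croon and Hagenaars~\cite{bch} showed that it attenuates associations through a matrix of classification errors; Proposition~\ref{prop:reduction}(i) is their formula. Corrections invert this matrix, which produces signed weights, or maximize a likelihood with the first layer held fixed~\cite{bch,vermunt,bakkkuha}; see~\cite{stepmix} for an overview. We know of no worst-case analysis of the likelihood loss in this literature.

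The second stage is one EM step for the local laws, started where they are all equal. The relevant convergence theory goes back to Csisz\'ar and Tusn\'ady~\cite{ct} and Cover~\cite{cover}. For the weights of a mixture of known components, Zhao~\cite[Theorem~1]{zhao} proved that after $t$ steps from $w^0$ the average log-likelihood is within $\KL[w^*:w^0]/(t+1)$ of its value at a maximizer $w^*$. From the uniform start this gives $\frac12\log K$ at $t=1$, so we do not claim an upper bound of that order as new. We replace it by the exact constant, and we determine for which of the usual first layers the order is reached.

Our three growth rates resemble the classical distinction between balls, axis-parallel boxes and arbitrary rectangles in the differentiation of integrals~\cite{jmz,guzman}. The examples borrow two configurations from that theory: dyadic boxes of equal volume, and thin tubes whose overlaps are summed over angles as in C\'ordoba's estimate~\cite{cordoba}. No theorem from that theory is used. The random-subset channel of Section~\ref{subsec:subset} is also familiar, for instance from local privacy~\cite{yebarg}.

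\subsection{Contributions}\label{subsec:contributions}

Table~\ref{tab:status} gives the status of each result.
\begin{enumerate}
\item \textbf{The exact constant.} With a convex local family and the first layer frozen, the loss is at most $\log\{(1+\sqrt K)/2\}$ for any data, and equality occurs (Theorem~\ref{thm:upper}).
\item \textbf{A lower bound for all nonnegative weights.} In a correctly specified discrete hierarchy, every nonnegative weighting has at least this population loss, exactly for square $K$ and up to $2/K$ for other $K\ge4$ (Theorem~\ref{thm:subset}).
\item \textbf{No bound at the true local size.} If the local von Mises--Fisher mixtures are not enlarged, the population loss is unbounded (Proposition~\ref{prop:unbounded}).
\item \textbf{Three growth rates.} With enough local components, the worst population loss is bounded, of order $\log\log K$, or of order $\log K$, according to the covariance structure of the first layer (Theorem~\ref{thm:rates}).
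\end{enumerate}

\begin{table}[t]
\caption{Status of the results; ``new'' means that we know of no earlier statement}\label{tab:status}
\centering\small
\begin{tabular}{@{}llp{0.64\textwidth}@{}}
\toprule
Result & Status & Source; what is specific\\
\midrule
Prop.~\ref{prop:reduction} & specialization & attenuation formula~\cite{bch} and data processing\\
Thm.~\ref{thm:upper} & new & $\frac12\log K$ is known for mixture weights~\cite{zhao}; the exact constant is new\\
Thm.~\ref{thm:subset} & new & the channel is known; the lower bounds are new\\
Prop.~\ref{prop:unbounded} & extension & the example of~\cite{source} has two observations and one leaf per class; here a correctly specified population and any local size\\
Thm.~\ref{thm:rates} & new & except the upper bound in (iii); configurations as in~\cite{guzman,cordoba}\\
\bottomrule
\end{tabular}
\end{table}

\section{Hierarchies and the isolated estimator}\label{sec:setup}

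A \emph{first layer} is a list $F=(\pi_j,f_j)_{j\le K}$ of positive weights summing to one and densities. Put
\begin{equation}\label{eq:M}
\bar f:=\sum_j\pi_jf_j,\qquad a_j:=\frac{\pi_jf_j}{\bar f},\qquad M_{jk}:=\int f_j\,a_k,\qquad \tilde f_j:=\sum_kM_{jk}f_k .
\end{equation}
The matrix $M$ is stochastic and satisfies $\pi_jM_{jk}=\pi_kM_{kj}$. Let $P$ be a law of $(X_1,X_2)$, possibly empirical, under which $\bar f(X_1)>0$. Given a family $\calH$ of densities for the second block, the \emph{second stage} returns $g=(g_1,\dots,g_K)$ with
\begin{equation}\label{eq:stage2}
g_j\in\operatorname*{arg\,max}_{g'\in\calH}\ \E_P\bigl[a_j(X_1)\log g'(X_2)\bigr].
\end{equation}
The fitted density $p_g$ is \eqref{eq:hier} with $g$ in place of $h$. Terms with $a_j=0$ are omitted throughout, and logarithms are natural.

In the \emph{population setting}, $P$ has density $p_h$, the $h_j$ have finite entropy, and \eqref{eq:stage2} uses the true first layer. For distinct Gaussian or von Mises--Fisher classes, this is the first layer that maximizes the expected log-likelihood of $X_1$, by identifiability~\cite{ys,kent}. Joint maximum likelihood returns $p_h$ itself, so the \emph{loss} of isolated estimation is $\KL[p_h:p_g]$. Its largest value over the local laws depends only on $F$.

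\begin{proposition}[Reduction to the first layer]\label{prop:reduction}
In the population setting, let $\calH$ contain the convex hull of $h_1,\dots,h_K$.
\begin{enumerate}
\item[(i)] The second stage returns $g_j=\sum_kM_{jk}h_k$.
\item[(ii)] The loss is at most
\begin{equation}\label{eq:R}
R(F):=\sum_j\pi_j\,\KL[f_j:\tilde f_j],
\end{equation}
with equality if the $h_j$ have disjoint supports. The loss tends to $R(F)$ if the $h_j$ are von Mises--Fisher laws with fixed distinct mean directions and concentration tending to infinity, or Gaussian laws with fixed distinct means and covariance tending to zero.
\end{enumerate}
\end{proposition}

The hypothesis on $\calH$ holds when the fitted local size is at least the total number of true leaves. Appendix~\ref{app:general} proves the proposition and the results of Section~\ref{sec:general}.

\section{The worst case over all first layers}\label{sec:general}

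\subsection{The exact constant}\label{subsec:constant}

The next theorem assumes nothing about how the data or the first layer were obtained. Examples of convex families are all laws on a finite set, and all finite von Mises--Fisher mixtures with concentrations below a given bound.

\begin{theorem}[Exact bound for convex local families]\label{thm:upper}
Let $\calH$ be convex, and let $g$ satisfy \eqref{eq:stage2} with finite maxima. For all $h_1,\dots,h_K\in\calH$,
\begin{equation}\label{eq:upper}
\E_P\,\frac{p_h}{p_g}\le\frac{1+\sqrt K}2,\qquad\text{and hence}\qquad
\E_P\log\frac{p_h}{p_g}\le\Gamma_K:=\log\frac{1+\sqrt K}2 .
\end{equation}
For every $K\ge2$ there are $F$, $\calH$, $h$ and a sample of size $K$ for which both are equalities. Moreover, $R(F)\le\Gamma_K$ for every first layer.
\end{theorem}

Thus $\Gamma_2\approx0.188$ and $\Gamma_3\approx0.312$. In the population setting, the first inequality bounds the $\chi^2$ divergence by $(\sqrt K-1)/2$. The proof also shows that $\Gamma_K$ is the exact worst-case gap after one EM step for the weights of $K$ known components, from the uniform start.

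\subsection{Other weights do not help}\label{subsec:subset}

One could replace $a_j$ in \eqref{eq:stage2} by another weight $w_j(x_1)\ge0$ with $\E w_j(X_1)>0$, for example a modal assignment or a tempered posterior. The following example defeats all such choices.

In the \emph{subset hierarchy} with parameter $2\le r\le K$, the class $Y$ is uniform on $\{1,\dots,K\}$, the block $X_1$ is a uniform $r$-element subset containing $Y$, and $X_2=Y$. The family $\calH$ consists of all laws on $\{1,\dots,K\}$.

\begin{theorem}[Lower bound for all nonnegative weights]\label{thm:subset}
Let $K\ge4$, and consider the subset hierarchy in the population setting.
\begin{enumerate}
\item[(i)] For all nonnegative weights $w_j$ with positive means, the loss is at least
\begin{equation}\label{eq:subset}
\log\frac{r(K-1)}{K-1+(r-1)^2},
\end{equation}
with equality for $w_j=a_j$. For $r=\lfloor\sqrt K\rfloor$ this value is at least $\Gamma_K-2/K$, and it equals $\Gamma_K$ if $K=r^2$.
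\item[(ii)] If $K=r^2$, the variational gap $\E[\log\sum_ja_jg_j-\sum_ja_j\log g_j]$ at the isolated fit is less than $\log2$.
\item[(iii)] For every $t\ge1$ there is an $r$ for which the isolated fit, followed by $t-1$ EM steps on the local laws, has loss at least $(t+1)^{-1}\log(K-1)-\log3$.
\end{enumerate}
\end{theorem}

For square $K$ and convex local families, the posterior weights are therefore minimax among nonnegative weights. The gap in (ii) is that of~\cite[Proposition~19]{source}. It grows with the loss in the simulations there, but here it stays bounded while the loss diverges. Part (iii) shows that a fixed number of such EM corrections leaves a loss of order $\log K$, with the coefficient of Zhao's upper bound~\cite{zhao}.

\subsection{Local mixtures of the true size}\label{subsec:truesize}

Mixtures with a fixed number of components do not form a convex family. The two-observation example of~\cite{source} already shows that \eqref{eq:upper} can then fail on a sample. The failure persists in a correctly specified population.

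\begin{proposition}[Unbounded loss at the true local size]\label{prop:unbounded}
Fix $K\ge2$, $L\ge1$, a Gaussian first layer, and $KL$ distinct points of $\sphere^{m-1}$, divided into $K$ groups of $L$. Let $h_j$ be the equal-weight mixture of the von Mises--Fisher laws with concentration $\kappa$ centred at the points of group $j$. For each $\kappa$, let $g_j$ be any mixture of $L$ von Mises--Fisher laws whose population criterion in \eqref{eq:stage2} is at least that of the uniform law. Then $\KL[p_h:p_g]\to\infty$ as $\kappa\to\infty$.
\end{proposition}

\section{Gaussian and von Mises--Fisher first layers}\label{sec:rates}

For a family of first layers, let $R^*(K)$ be the supremum of $R(F)$ over its members with at most $K$ classes. By Proposition~\ref{prop:reduction}, this is the worst population loss of the corresponding hierarchy of~\cite{source} when the fitted local mixtures can hold all the leaves. It is approached with one true leaf per class and any fitted local size of at least $K$.

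\begin{theorem}[Three growth rates]\label{thm:rates}
There are absolute constants $c,C>0$ such that the following hold for all $K\ge3$.
\begin{enumerate}
\item[(i)] For Gaussian classes on $\R^d$ with proportional covariances $\sigma_j^2\Sigma$, put $n:=d$. For von Mises--Fisher classes on $\sphere^{m-1}$, $m\ge2$, put $n:=m-1$. In both cases
\[
c\min\{n,\log K\}\le R^*(K)\le C\min\{n,\log K\}.
\]
\item[(ii)] For Gaussian classes on $\R^d$, $d\ge2$, with diagonal covariances,
\[
\Bigl|R^*(K)-(d-1)\log\Bigl(1+\frac{\log K}d\Bigr)\Bigr|\le Cd .
\]
\item[(iii)] For Gaussian classes on $\R^d$ with unrestricted covariances, $R^*(K)\le\frac12\log K$ and
\[
R^*(K)\ge\begin{cases}\frac12\log K-C,& d\ge3,\\[2pt] \frac12\log K-\frac12\log\log K-C,& d=2.\end{cases}
\]
\end{enumerate}
\end{theorem}

No separation of the means and no bounds on the weights, variances or concentrations are assumed. Part (i) covers every Gaussian first layer on the line. So the loss is bounded by an absolute constant when $d=1$, whereas for $d=3$ it comes within a constant of the worst case over all first layers. Appendix~\ref{app:rates} proves the theorem and the two lemmas on which it rests.

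\subsection{Lower bounds: crossing classes}\label{subsec:crossing}

The loss is large when classes of many shapes pass through a typical point while classes of different shapes overlap little. The posterior then mixes class $j$ with classes that have almost all their mass elsewhere. In the examples, $\theta$ indexes a shape and $l$ indexes its translates.

\begin{lemma}[Crossing classes]\label{lem:crossing}
Let $F$ have equal weights and classes $f_{\theta,l}$, with $\theta$ in a finite set $\Theta$ and $J$ values of $l$ for each $\theta$. Suppose that functions $q$ and $\psi_{\theta,l}>0$ and numbers $\beta$, $\omega(\theta,\theta')$ and $\Lambda$ satisfy, for all indices,
\[
\frac1J\sum_lf_{\theta,l}\le q,\quad
\int f_{\theta,l}\log\psi_{\theta,l}\ge-\beta,\quad
\int f_{\theta',l'}\,\psi_{\theta,l}\le\omega(\theta,\theta'),\quad
\sum_{\theta'}\omega(\theta,\theta')\le\Lambda .
\]
Then $R(F)\ge\log|\Theta|-\beta-\log\Lambda-\log\int q$.
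\end{lemma}

The lemma needs no lower bound on $\bar f$, although $\bar f$ is the denominator of the posterior. This is why Gaussian tails and boundary effects cost only a constant.

\subsection{Upper bounds: nested classes}\label{subsec:nested}

Among classes of one shape, the posterior mixes a typical class with narrower ones at least half of the time, and these keep their mass nearby. The next lemma makes this precise and charges for the uncertainty about the shape. Let $Y\sim\pi$, let $X\sim f_Y$ given $Y$, and let $H$ denote Shannon entropy.

\begin{lemma}[Nested classes]\label{lem:nested}
Let $f_j(x)\propto\exp(-|x-\mu_j|_j^2)$ with respect to a common measure on a Euclidean space, where the $|\cdot|_j$ are seminorms. Give each class a label $\gamma(j)$ and a real number $s_j$. Suppose that, for some $n\ge1$ and $A\ge1$,
\begin{enumerate}
\item[(a)] $\int f_j(x)\exp(\frac12|x-\mu_j|_j^2)\le2^n$ for every $j$;
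\item[(b)] $|\cdot|_j\le A|\cdot|_k$ whenever $\gamma(k)=\gamma(j)$ and $s_k\le s_j$.
\end{enumerate}
Then $R(F)\le H(\gamma(Y)\mid X)+113A^2n$.
\end{lemma}

\section{Discussion}\label{sec:discussion}

The population loss of isolated estimation has two sources. The first is that each local mixture must also describe the leaves of the other classes. This part is unbounded, and enlarging the local mixtures removes it. The second is the attenuation by $M$. It is at most $\Gamma_K$, nonnegative weights cannot lower that worst case for square $K$, and its growth in $K$ is governed by the variety of shapes in the first layer.

\textbf{Limitations.} Theorem~\ref{thm:upper} holds for every sample, but it compares fits that share a first layer. The other results concern the population criterion; we do not study the sampling error around its maximizer. The constants in Theorem~\ref{thm:rates} are not optimized, so for small $K$ the useful bound is $\Gamma_K$. The lower bounds use a second block that nearly reveals the class, and the Gaussian ones are proved for the posterior weights only. Signed weights~\cite{bch} and the converged two-step estimator~\cite{bakkkuha} are not subject to Theorem~\ref{thm:subset}.

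\textbf{Outlook.} For unrestricted covariances in the plane, our bounds differ by $\frac12\log\log K+O(1)$. This term comes from the harmonic sum over angles that also appears in C\'ordoba's estimate. We have not determined whether it is necessary.

\appendix

\section{Proofs for Sections~\ref{sec:setup} and~\ref{sec:general}}\label{app:general}

We use three standard facts about the divergence~\cite{dupuisellis}: the data-processing inequality, joint lower semicontinuity under convergence in total variation, and the entropy inequality
\begin{equation}\label{eq:dv}
\E_Q\,\xi\le\KL[Q:P]+\log\E_P\,e^{\xi}.
\end{equation}
The von Mises--Fisher density with mean direction $\mu$ and concentration $\kappa$ is $c_m(\kappa)\exp(-\kappa\norm{x-\mu}^2/2)$, where $c_m$ is continuous on $[0,\infty)$ and $c_m(\kappa)\sim(\kappa/2\pi)^{(m-1)/2}$ as $\kappa\to\infty$~\cite{mardiajupp}.

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
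\emph{(i)} Since $\pi_kM_{kj}=\pi_jM_{jk}$,
\begin{equation}\label{eq:popcrit}
\E\bigl[a_j(X_1)\log g'(X_2)\bigr]=\pi_j\int\Bigl(\sum_kM_{jk}h_k\Bigr)\log g' .
\end{equation}
By Gibbs' inequality the unique maximizer among all densities is $\sum_kM_{jk}h_k$, which lies in $\calH$.

\emph{(ii)} The same symmetry gives $p_g=\sum_k\pi_k\tilde f_k(x_1)h_k(x_2)$. Hence $p_h$ and $p_g$ arise from the laws $\pi_kf_k(x_1)$ and $\pi_k\tilde f_k(x_1)$ of a pair $(x_1,k)$ by drawing $x_2$ from $h_k$. These two laws have divergence $R(F)$, and data processing gives the bound. If the supports are disjoint, then $x_2$ determines $k$ and equality holds. In the limiting cases, let $\hat k(x_2)$ be the index of the nearest mean. The two laws of $(X_1,\hat k(X_2))$ converge in total variation to the two laws above. Data processing and lower semicontinuity show that the lower limit of the loss is at least $R(F)$.
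\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{A pointwise inequality.} Put $\rho:=\sqrt K$. For numbers $h_1,\dots,h_K\ge0$ define
\[
h_j^\circ:=\sum_k\frac{(1+\rho\,\delta_{jk})^2}{2\rho(\rho+1)}\,h_k .
\]
The coefficients sum to one over $k$, and also over $j$, because $(1+\rho)^2+\rho^2-1=2\rho(\rho+1)$. Let $v_j\in\R^K$ have $k$th coordinate $(1+\rho\delta_{jk})\sqrt{h_k}$, so that $\norm{v_j}^2=2\rho(\rho+1)h_j^\circ$. Let $a$ be a probability vector, and let $g_j>0$ whenever $a_j>0$. The Cauchy--Schwarz and triangle inequalities give
\begin{align*}
2\rho(\rho+1)\Bigl(\sum_ja_jg_j\Bigr)\Bigl(\sum_ja_j\frac{h_j^\circ}{g_j}\Bigr)
&\ge\Bigl(\sum_ja_j\norm{v_j}\Bigr)^2\ge\Bigl\lVert\sum_ja_jv_j\Bigr\rVert^2\\
&=\sum_k(1+\rho a_k)^2h_k\ge4\rho\sum_ka_kh_k .
\end{align*}
Therefore
\begin{equation}\label{eq:pointwise}
\frac{\sum_ja_jh_j}{\sum_ja_jg_j}\le\frac{1+\rho}2\sum_ja_j\frac{h_j^\circ}{g_j}.
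\end{equation}

\emph{Optimality of $g_j$.} Now let the $h_j$ be densities in $\calH$. Then $h_j^\circ\in\calH$ by convexity. As the maximum in \eqref{eq:stage2} is finite, $g_j(X_2)>0$ almost surely on $\{a_j(X_1)>0\}$. Comparing $g_j$ with $(1-\epsilon)g_j+\epsilon h_j^\circ$ gives
\[
\E_P\bigl[a_j\,\epsilon^{-1}\log\{1+\epsilon(h_j^\circ/g_j-1)\}\bigr]\le0 .
\]
For $\epsilon\le\frac12$ the integrand is at least $-2\log2$, and it increases to $a_j(h_j^\circ/g_j-1)$ as $\epsilon\downarrow0$. By monotone convergence, $\E_P[a_jh_j^\circ/g_j]\le\E_Pa_j$. The left side of \eqref{eq:pointwise} is $p_h/p_g$, so taking expectations proves the first bound in \eqref{eq:upper}. Jensen's inequality gives the second. Applying it in the population setting with $X_2$ equal to the class gives $R(F)\le\Gamma_K$.

\emph{Equality.} Let both blocks take values in $\{1,\dots,K\}$, let $\calH$ contain all laws, and take the sample $(i,i)$, $i\le K$. Put $\pi_j=1/K$, $f_j(j)=1/\rho$, and $f_j(i)=1/\{\rho(\rho+1)\}$ for $i\ne j$. Then $\bar f$ is uniform and $a_j(i)=g_j(i)=f_j(i)$, so that $\sum_ja_j(i)g_j(i)=2/\{\rho(\rho+1)\}$. If $h_j$ is the point mass at $j$, then $\sum_ja_j(i)h_j(i)=1/\rho$. The ratio is $(1+\rho)/2$ at every observation.

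\emph{Mixture weights.} With uniform $\pi$, one EM step for the weights gives $w_j^1=\E_Pa_j$. For a probability vector $w$, apply \eqref{eq:pointwise} with $h=w$ and $g=w^1$. The left side is the likelihood ratio of $w$ to $w^1$. The right side has mean at most $\frac{1+\rho}2\sum_jw_j^\circ=\frac{1+\rho}2$. Equality holds for the single observation $i=1$ of the example above, with $w=(1,0,\dots,0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subset}]
Write $S:=X_1$. The posterior is uniform on $S$, so the loss of any $g$ is $-\E\log\sum_{j\in S}g_j(Y)$. Given $Y$, each $j\ne Y$ lies in $S$ with probability $1/\lambda$, where $\lambda:=(K-1)/(r-1)\ge1$.

\emph{(i)} The weighted second stage returns
\[
g_j(k)=\frac{\E[w_j(S)\mathbf 1\{k\in S\}]}{r\,\E w_j(S)}\le\frac1r .
\]
Thus $\alpha:=K^{-1}\sum_jg_j(j)\le1/r$. Each $g_j$ sums to one, so
\[
\E\sum_{j\in S}g_j(Y)=\alpha+\frac{1-\alpha}\lambda\le\frac1r+\frac{r-1}{r\lambda}=\frac{K-1+(r-1)^2}{r(K-1)} .
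\]
Jensen's inequality gives \eqref{eq:subset}. For $w_j=a_j$ we have $g_j(j)=1/r$ and $g_j(k)=1/(r\lambda)$ for $k\ne j$, so both inequalities are equalities. Finally,
\[
\frac{K-1+(r-1)^2}{r(K-1)}=\frac2{1+\sqrt K}\Bigl\{1+\frac{(\sqrt K-r)^2}{2r(\sqrt K-1)}\Bigr\}.
\]
For $r=\lfloor\sqrt K\rfloor$, both $r$ and $\sqrt K-1$ are at least $\sqrt K/2$, so the last fraction is at most $2/K$.

\emph{(ii)} Here $\lambda=r+1$, and the gap is $\log\{(\lambda+r-1)/r\}-r^{-1}\log\lambda=\log2-r^{-1}\log(r+1)$.

\emph{(iii)} Suppose that $g_j(j)/g_j(k)=z$ for all $k\ne j$. The E-step gives responsibility $z/(z+r-1)$ to class $Y$ and $1/(z+r-1)$ to each other member of $S$. The M-step therefore replaces $z$ by $\lambda z$. The isolated fit has $z=\lambda$, so after $t-1$ further steps the loss is
\[
\log\frac{\lambda^t+K-1}{\lambda^t+r-1}.
\]
Put $B:=(K-1)^{t/(t+1)}$ and $r:=1+\lceil B\rceil$. Then $\lambda^t\le B$ and $r-1\le2B$, so the loss is at least $\log\{(K-1)/(3B)\}$.
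\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unbounded}]
Suppose that the loss stays bounded along a sequence $\kappa\to\infty$. In this proof, $c$ and $C$ denote positive constants that do not depend on $\kappa$, and $\kappa$ is large.

The cap of radius $\kappa^{-1/2}$ around each of the $KL$ centres has true probability at least $c$. By data processing, its fitted probability is also bounded below. Hence one of the $KL$ fitted components gives it probability at least $c$. A component with parameters $(\mu,\tau)$ has density at most
\[
C(1+\tau)^{(m-1)/2}\exp(-\tau\norm{x-\mu}^2/2),
\]
and the cap has area at most $C\kappa^{-(m-1)/2}$. It follows that $\tau\ge c\kappa$. Also $\mu$ tends to the centre, because at a fixed positive distance from $\mu$ the displayed bound is bounded in $\tau$. Distinct centres thus use distinct components, and all $KL$ components are used in this way.

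The mixture $g_1$ has only $L<KL$ components. Along a subsequence, there is therefore a fixed cap $B$ around one centre on which $g_1\le e^{-c\kappa}$. Put $\bar g:=\sum_kM_{1k}h_k$. Every $M_{1k}$ is positive, so $\int_B\bar g\ge c$. Using $\bar g\log(g_1/\bar g)\le g_1$ and $\bar g\le C\kappa^{(m-1)/2}$ outside $B$, we obtain
\[
\int\bar g\log g_1\le-c\kappa+C\log\kappa\longrightarrow-\infty .
\]
By \eqref{eq:popcrit}, the criterion of $g_1$ falls below that of the uniform law, which is constant. This is a contradiction.
\end{proof}

\section{Proofs for Section~\ref{sec:rates}}\label{app:rates}

\begin{proof}[Proof of Lemma~\ref{lem:crossing}]
Index the classes by $j$, and let $\theta_j$ be the shape of class $j$. By \eqref{eq:dv}, $\KL[f_j:\tilde f_j]\ge-\beta-\log\int\tilde f_j\psi_j$. Jensen's inequality gives $R(F)\ge-\beta-\log\sum_j\pi_j\int\tilde f_j\psi_j$. Since $\pi_jM_{jk}=\int a_j\pi_kf_k$ and $\sum_ja_j=1$,
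\[
\sum_j\pi_j\int\tilde f_j\psi_j\le\sum_{j,k}\pi_jM_{jk}\,\omega(\theta_j,\theta_k)
=\int\sum_ja_j\sum_k\pi_kf_k\,\omega(\theta_j,\theta_k)\le\frac{\Lambda}{|\Theta|}\int q. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nested}]
\emph{A resampling identity.} Define a law $P_0$ of $(X,Y,Y',X')$ as follows. Draw $X$ from $\bar f$, draw $Y$ and $Y'$ independently from the posterior $a(X)$, and draw $X'$ from $f_{Y'}$. By \eqref{eq:M},
\[
\sum_ka_k(x)\int f_k(x')\,\frac{f_j(x')\bar f(x)}{\bar f(x')}=\sum_kf_k(x)\int f_j(x')a_k(x')=\tilde f_j(x),
\]
where the integrals are over $x'$. That is,
\begin{equation}\label{eq:resample}
\frac{\tilde f_Y(X)}{f_Y(X)}=\E_{P_0}\Bigl[\frac{f_Y(X')}{f_Y(X)}\,\frac{\bar f(X)}{\bar f(X')}\Bigm|X,Y\Bigr].
\end{equation}
The expectation of minus the logarithm of the left side is $R(F)$.

\emph{Two changes of measure.} Let $b:=P_0(\gamma(Y')=\gamma(Y)\mid X,Y)$, so that $\E\log(1/b)=H(\gamma(Y)\mid X)$. Define $P_1$ like $P_0$, except that $Y'$ is drawn from $a(X)$ conditioned on $\gamma(Y')=\gamma(Y)$. Under $P_1$, the classes $Y$ and $Y'$ are independent and identically distributed given $(X,\gamma(Y))$. Thus $(X,Y')$ has the law of $(X,Y)$, and given $Y'$ the points $X$ and $X'$ are independent draws from $f_{Y'}$. Put
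\[
V:=P_1(s_{Y'}\le s_Y\mid X,Y),\qquad U:=P_1\bigl(\bar f(X')\le\bar f(X)\mid X,Y,Y'\bigr).
\]
Here $V$ is the distribution function of $s_Y$ given $(X,\gamma(Y))$, evaluated at $s_Y$. Likewise, $U$ is the distribution function of $\bar f(X)$ given $Y'$, evaluated at $\bar f(X)$. Hence $P_1(V\le t)\le t$ and $P_1(U\le t)\le t$ for $t\in[0,1]$, which gives
\begin{equation}\label{eq:ranks}
\E_{P_1}\log(1/V)\le1,\qquad\E_{P_1}U^{-1/2}\le2 .
\end{equation}
Define $Q$ by
\[
\frac{dQ}{dP_1}=\frac{\mathbf 1\{s_{Y'}\le s_Y\}}V\cdot\frac{\mathbf 1\{\bar f(X')\le\bar f(X)\}}U .
\]
Integrating out $X'$ and then $Y'$ shows that $Q$ is a probability law with the same $(X,Y)$-marginal as $P_0$ and $P_1$. Restrict the expectation in \eqref{eq:resample} to the event on which $\gamma(Y')=\gamma(Y)$ and both indicators equal one. There $\bar f(X)/\bar f(X')\ge1$, so
\[
\frac{\tilde f_Y(X)}{f_Y(X)}\ge\E_Q\Bigl[b\,VU\,\frac{f_Y(X')}{f_Y(X)}\Bigm|X,Y\Bigr].
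\]
By Jensen's inequality and the bound $\log\{f_Y(X)/f_Y(X')\}\le|X'-\mu_Y|_Y^2$,
\begin{equation}\label{eq:threeterms}
R(F)\le H(\gamma(Y)\mid X)+\KL[Q:P_1]+\E_Q|X'-\mu_Y|_Y^2 .
\end{equation}

\emph{The divergence.} The $(X,Y,Y')$-marginals of $Q$ and $P_1$ have divergence $\E_Q\log(1/V)=\E_{P_1}\log(1/V)\le1$. Applying \eqref{eq:dv} to these marginals with $\xi=\frac12\log(1/U)$, and using \eqref{eq:ranks}, gives $\E_Q\log(1/U)\le2+2\log2$. Hence $\KL[Q:P_1]\le3+2\log2<5$.

\emph{The displacement.} By (b) and the triangle inequality, $Q$-almost surely
\[
|X'-\mu_Y|_Y^2\le3A^2\bigl(|X-\mu_Y|_Y^2+|X-\mu_{Y'}|_{Y'}^2+|X'-\mu_{Y'}|_{Y'}^2\bigr).
\]
By (a), each of the three squares $\zeta$ on the right has $\E_{P_1}e^{\zeta/2}\le2^n$. So \eqref{eq:dv} gives $\E_Q\zeta\le2(5+n\log2)\le12n$. The last two terms of \eqref{eq:threeterms} therefore sum to at most $5+108A^2n\le113A^2n$.
\end{proof}

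\begin{proof}[Proof of Theorem~\ref{thm:rates}]
In every case $0\le R^*(K)\le\Gamma_K\le\frac12\log K$, by Theorem~\ref{thm:upper}. We record three elementary facts. First, if $W$ is normal with variance $v$ and any mean, then
\begin{equation}\label{eq:gauss}
\E e^{-W^2/2}\le(1+v)^{-1/2}\le\min\{1,v^{-1/2}\}.
\end{equation}
Second, with $\varphi$ the standard normal density,
\begin{equation}\label{eq:envelope}
\sum_{l=1}^J\varphi(Jw-l)\le26\,e^{-|w|}\qquad(J\ge1,\ w\in\R).
\end{equation}
Indeed, $\varphi(z)\le3e^{-2|z|}$, $|Jw-l|\ge|w|-1$ for $1\le l\le J$, and $\sum_{l\in\Z}e^{-|z-l|}\le2/(1-e^{-1})$. Third, $R$ is additive over products of first layers, that is, layers with weights $\pi_j\pi'_k$ and classes $f_j\otimes f'_k$, because all the objects in \eqref{eq:M} factorize. In particular, appending a standard normal coordinate to every class leaves $R$ unchanged.

\emph{(i), upper bound.} Apply Lemma~\ref{lem:nested} with $\gamma$ constant and $A=1$. For a Gaussian class with covariance $\Sigma_j$, take $|x|_j^2=\frac12x^\top\Sigma_j^{-1}x$; the integral in (a) is $2^{d/2}$. If $\Sigma_j=\sigma_j^2\Sigma$, then (b) holds with $s_j=\sigma_j$.

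For von Mises--Fisher classes take $|x|_j^2=\frac12\kappa_j\norm x^2$ and $s_j=-\kappa_j$, so that (b) holds. The integral in (a) is $Z(\kappa_j/2)/Z(\kappa_j)$, where
\[
Z(\kappa):=\int_0^\pi e^{-2\kappa\sin^2(t/2)}\sin^{m-2}t\,dt .
\]
On $[0,\pi/2]$ we have $\sin^2t\ge2\sin^2(t/2)$ and $\sin2t\le2\sin t$. Hence
\[
Z(\kappa/2)=2\int_0^{\pi/2}e^{-\kappa\sin^2t}\sin^{m-2}(2t)\,dt\le2^{m-1}Z(\kappa).
\]
In both cases $R(F)\le113n$.

\emph{(i), lower bound.} The layer with equal weights on $\calN(-1,1)$ and $\calN(1,1)$ has $R=R_0>0$, because $M_{12}>0$. Take the product of $k:=\min\{n,\lfloor\log_2K\rfloor\}$ copies and append $n-k$ standard normal coordinates. This gives at most $K$ classes $\calN(v_j,I_n)$, with $R=kR_0$.

To transfer the example to the sphere, use the stereographic chart
\[
T_\kappa(z):=\frac{\bigl(z/\sqrt\kappa,\ 1-\norm z^2/(4\kappa)\bigr)}{1+\norm z^2/(4\kappa)},\qquad z\in\R^{m-1},
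\]
and von Mises--Fisher classes with mean directions $T_\kappa(v_j)$ and concentration $\kappa$. Passing to this chart does not change $R$. As $\kappa\to\infty$, we have $\kappa\norm{T_\kappa(z)-T_\kappa(v_j)}^2\to\norm{z-v_j}^2$, and the area element is asymptotic to $\kappa^{-(m-1)/2}dz$. So the class densities converge to those of $\calN(v_j,I_n)$ pointwise, and in $L^1$ by Scheff\'e's lemma. Then $M$ converges, and each $\tilde f_j$ converges in $L^1$. Lower semicontinuity gives $\liminf R\ge kR_0$.

\emph{(ii), upper bound.} Let $\sigma_{j,i}$ be the standard deviation of coordinate $i$ in class $j$. Under the law $P_0$ of the preceding proof, put $\Delta_i:=\log(\sigma_{Y,i}/\sigma_{Y',i})$ and $\Delta_i^+:=\max\{\Delta_i,0\}$. Bound each posterior probability of $Y'$ by one, and apply \eqref{eq:gauss} to each coordinate:
\[
\E\exp\Bigl(\sum_i\Delta_i^+-|X-\mu_{Y'}|_{Y'}^2\Bigr)
\le\sum_j\pi_j\sum_k\prod_i\max\Bigl\{1,\frac{\sigma_{j,i}}{\sigma_{k,i}}\Bigr\}\min\Bigl\{1,\frac{\sigma_{k,i}}{\sigma_{j,i}}\Bigr\}\le K .
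\]
Now $\E|X-\mu_{Y'}|_{Y'}^2=d/2$, and $\Delta_i$ has a symmetric law. Jensen's inequality gives
\begin{equation}\label{eq:spread}
\sum_{i=1}^d\E|\Delta_i|\le2\log K+d .
\end{equation}
Order the coordinates so that $\E|\Delta_d|$ is the smallest term, and set
\[
\gamma(j):=\bigl(\lfloor\log(\sigma_{j,i}/\sigma_{j,d})\rfloor\bigr)_{i<d}\in\Z^{d-1},\qquad s_j:=\sigma_{j,d}.
\]
If $\gamma(k)=\gamma(j)$ and $s_k\le s_j$, then $\sigma_{k,i}\le e\,\sigma_{j,i}$ for all $i$. So Lemma~\ref{lem:nested} applies with $A=e$ and $n=d$.

It remains to bound the entropy. The vector $D:=\gamma(Y)-\gamma(Y')$ has $|D_i|\le1+|\Delta_i|+|\Delta_d|$. By \eqref{eq:spread} and $d\le2(d-1)$,
\[
\E\norm D_1\le d-1+2(2\log K+d)\le(d-1)\lambda,\qquad\lambda:=5+\frac{8\log K}d .
\]
Compare the law of $D$ with the law proportional to $e^{-\norm z_1/\lambda}$ on $\Z^{d-1}$, whose normalizer is at most $(1+2\lambda)^{d-1}$. Gibbs' inequality and the conditional independence of $Y$ and $Y'$ give
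\[
H(\gamma(Y)\mid X)=H(D\mid X,Y')\le H(D)\le(d-1)\{1+\log(1+2\lambda)\}.
\]
Since $1+2\lambda\le16(1+d^{-1}\log K)$, the upper bound follows.

\emph{(ii), lower bound.} For an integer $u\ge0$, let $\Theta$ be the set of $\theta\in\Z^d$ with nonnegative entries summing to $u$. For integer vectors $l$ with $1\le l_i\le2^{\theta_i}$, put
\[
f_{\theta,l}(x):=\prod_i2^{\theta_i}\varphi(2^{\theta_i}x_i-l_i),\qquad
\psi_{\theta,l}(x):=\exp\Bigl\{-\frac12\sum_i(2^{\theta_i}x_i-l_i)^2\Bigr\}.
\]
We apply Lemma~\ref{lem:crossing} with $J=2^u$ and $\beta=d/2$. By \eqref{eq:envelope} we may take $q(x)=26^de^{-\norm x_1}$, whose integral is $52^d$. By \eqref{eq:gauss} we may take
\[
\omega(\theta,\theta')=\prod_i2^{-(\theta_i-\theta_i')^+}=2^{-\norm{\theta-\theta'}_1/2},\qquad
\Lambda=\Bigl(\sum_{z\in\Z}2^{-|z|/2}\Bigr)^d\le6^d .
\]
Thus $R(F)\ge\log|\Theta|-Cd$. Here $|\Theta|=\binom{u+d-1}{d-1}$ lies between $(1+u/d)^{d-1}$ and $2^{u+d}$. Choose $u:=\max\{0,\lfloor(\log_2K-d)/2\rfloor\}$. There is one class if $u=0$, and there are at most $2^{2u+d}\le K$ classes otherwise. As $d\ge2$,
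\[
1+\frac ud\ge\max\Bigl\{1,\frac{\log K}{2d}\Bigr\}\ge\frac13\Bigl(1+\frac{\log K}d\Bigr),
\]
which proves the lower bound.

\emph{(iii).} By appending coordinates, it suffices to treat $d\in\{2,3\}$. Write $x=(s,z)\in\R^{d-1}\times\R$, and let $\varphi_{d-1}$ be the standard normal density on $\R^{d-1}$. For $\theta$ in a finite set $\Theta\subset[0,1]^{d-1}$ and $1\le l\le J$, put
\[
W_{\theta,l}:=J(z-\theta^\top s)-l,\qquad
f_{\theta,l}:=\varphi_{d-1}(s)\,J\varphi(W_{\theta,l}),\qquad
\psi_{\theta,l}:=e^{-W_{\theta,l}^2/2}.
\]
Each class is a nondegenerate Gaussian law concentrated near a hyperplane with slope $\theta$. In Lemma~\ref{lem:crossing} we have $\beta=\frac12$. By \eqref{eq:envelope} we may take $q=26\,\varphi_{d-1}(s)\,e^{\norm s_1-|z|}$, whose integral is at most an absolute constant. Under $f_{\theta',l'}$, the variable $W_{\theta,l}$ is normal with variance $1+J^2\norm{\theta-\theta'}^2$. By \eqref{eq:gauss} we may take $\omega(\theta,\theta)=1$ and $\omega(\theta,\theta')=1/(J\norm{\theta-\theta'})$ for $\theta'\ne\theta$.

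For $d=3$, let $u:=\lfloor K^{1/4}\rfloor$, $\Theta:=\{1/u,2/u,\dots,1\}^2$ and $J:=u^2$. There are $u^4\le K$ classes. At most $8i$ grid points lie at sup-distance $i/u$ from a given one, so
\[
\sum_{\theta'}\omega(\theta,\theta')\le1+\sum_{i=1}^u8i\cdot\frac u{Ji}=9 .
\]
Hence $R(F)\ge2\log u-C$, and $u\ge K^{1/4}/2$ gives the claim.

For $d=2$, let $u:=\lfloor\{K/(2+2\log K)\}^{1/2}\rfloor$. If $u=0$, then $K$ is bounded and the claim follows by enlarging $C$. Otherwise take $\Theta:=\{1/u,2/u,\dots,1\}$ and $J:=\lceil u(1+\log u)\rceil$. There are $uJ\le2u^2(1+\log u)\le K$ classes, and
\[
\sum_{\theta'}\omega(\theta,\theta')\le1+\frac{2u}J\sum_{i=1}^u\frac1i\le3 .
\]
Hence $R(F)\ge\log u-C$, and $\log u\ge\frac12\log K-\frac12\log\log K-C$ completes the proof.
\end{proof}

\end{document}
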